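\documentclass[aps,prl,twocolumn,amsmath]{revtex4}
\usepackage{amssymb}
\newcommand{\cS}{{\cal S}}
\newcommand{\cE}{{\cal E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\stmt}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\done}{\hfill$\square$\smallskip}

\begin{document}
\title{Phase-averaged action bounds for\\
the nonlinear Schr\"{o}dinger equation with additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimal action that governs the conditional probability for the
nonlinear Schr\"{o}dinger equation with weak additive noise is studied
at arbitrary nonlinearity. We prove that, for any input and output
signals of finite energy, its average over the output phase never
exceeds the value for the linear equation. This holds for finitely many
modes, for a continuous finite band and, at nonzero dispersion, for
unlimited bandwidth. Among smooth autonomous finite-dimensional systems
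that conserve energy and commute with phase rotations, the bound holds
for all signals and lengths exactly when the system is Hamiltonian. As
an application, we find the best small-noise error exponent for two
signals of given energies and unknown carrier phase in a fibre model
with a fixed number $M\ge2$ of frequency modes. It does not depend on
the nonlinearity or the dispersion.
\end{abstract}

\maketitle

The nonlinear Schr\"{o}dinger equation (NLSE) with additive noise
describes randomly forced waves in a dispersive nonlinear medium, and it
is the standard model of an amplified optical fibre. Terekhov, Vergeles
and Turitsyn \cite{TVT} wrote its conditional probability density
function (PDF) $P[Y|X]$ as a path integral. For weak noise this integral
is governed by the action of a ``classical trajectory'' joining the
input $X$ to an arbitrary, possibly very unlikely, output $Y$. Explicit
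results exist at zero dispersion \cite{zero}, for solitons
\cite{FKLT,DG}, and as expansions in the noise, the nonlinearity or the
dispersion \cite{TVT,expansions}. The bounds known to us that are
uniform in the nonlinearity rest on conservation of energy \cite{RK}, or
of energy and phase volume, as does the capacity bound
$\log(1+\mathrm{SNR})$ \cite{KYK}. Here we ask how the action at
arbitrary nonlinearity compares with that of the linear equation for the
same $X$ and $Y$. No comparison can hold output by output, because the
nonlinearity moves the peak of the PDF. We show that it is enough to
average over one parameter, the common phase of $Y$: the nonlinearity
can then only lower the action. This is a consequence of the symplectic
structure of the NLSE, and it does not follow from conservation of
energy and volume.

The plan of this Letter is the following. We first prove the
phase-averaged bound by constructing trajectories for all output phases
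at once. Next we state a version in which the noise power is bounded at
every point of the fibre, extend both bounds to a continuous spectrum,
and give a converse. Finally we apply the bounds to the PDF and to the
transmission of two signals with unknown phase. The longer proofs are in
the Supplementary Materials, which follow the references.

We take the NLSE on the frequency grid of Ref.~\cite{TVT},
$\omega_j=\Omega_{min}+2\pi(j-1)\delta$, $j=1,\dots,M$, with continuous
distance $0\le z\le L$:
\begin{equation}\label{nlse}
\partial_z\psi_j=i\frac{\beta_2}{2}\omega_j^2\psi_j
+i\gamma\delta^2\!\!\sum_{k+l-m=j}\!\!\psi_k\psi_l\bar\psi_m+\eta_j\,.
\end{equation}
All indices run from $1$ to $M$. The dispersion $\beta_2$ and the Kerr
coefficient $\gamma$ are arbitrary real numbers. The $\eta_j$ are
independent circular Gaussian white noises of intensity $Q/\delta$. We
write $(a|b)=\delta\sum_j\bar a_jb_j$ and $a\cdot b=\mathrm{Re}\,(a|b)$,
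so that $\|a\|^2=(a|a)$ is the energy of a signal $a$. Gradients refer
to the product $a\cdot b$. Equation (\ref{nlse}) has the form
\begin{equation}\label{general}
\partial_z\psi=F(z,\psi)+\eta\,,\qquad F=i\nabla H\,,
\end{equation}
with
\[
H=\frac{\beta_2\delta}{4}\sum_j\omega_j^2|\psi_j|^2
+\frac{\gamma\delta^3}{4}\!\!\sum_{k+l=m+j}\!\!
\psi_k\psi_l\bar\psi_m\bar\psi_j\,.
\]
We call a real function $H(z,\psi)$ on $[0,L]\times\mathbb C^M$
{\it admissible} if it is smooth, apart from finitely many jumps in $z$,
and $H(z,e^{i\theta}\psi)=H(z,\psi)$. This class also covers
higher-order dispersion, two polarizations, and $z$-dependent $\beta_2$
and $\gamma$. Phase invariance gives $\psi\cdot F=0$ and
$F(e^{i\theta}\psi)=e^{i\theta}F(\psi)$.

We call $\eta=\partial_z\psi-F$ the noise of an absolutely continuous
path $\psi(z)$. The action and the minimal action are
\begin{equation}\label{action}
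S[\psi]=\int_0^L\!\|\eta\|^2dz\,,\quad
\cS(X,Y)=\inf_{\substack{\psi(0)=X\\ \psi(L)=Y}}S[\psi]\,.
\end{equation}
At $\gamma=0$ the PDF is $P^{(0)}=\Lambda e^{-\cS^{(0)}/Q}$, where
$\Lambda=(\pi QL/\delta)^{-M}$ and
$\cS^{(0)}=\|e^{-i\beta_2\omega^2L/2}Y-X\|^2/L$ \cite{TVT}. Let
$\av{\dots}$ denote the average over $\theta\in[0,2\pi]$. Then
\begin{equation}\label{linear}
\av{\cS^{(0)}(X,e^{i\theta}Y)}=\frac{\|X\|^2+\|Y\|^2}{L}\,.
\end{equation}

Energy conservation, $\psi\cdot F=0$, by itself gives
\begin{equation}\label{energy}
\frac{(\|X\|-\|Y\|)^2}{L}\le\cS(X,Y)\le\frac{(\|X\|+\|Y\|)^2}{L}\,.
\end{equation}
The lower bound follows from $|\partial_z\|\psi\||\le\|\eta\|$. For the
upper bound put $v=(\|X\|+\|Y\|)/L$. Solve Eq.~(\ref{general}) forwards
from $X$ with $\eta=-v\psi/\|\psi\|$, and backwards from $Y$ with
$\eta=v\psi/\|\psi\|$. The two pieces meet at $\psi=0$. Such radial
paths were used for $M=1$ in Ref.~\cite{RK}. At equal energies the upper
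bound (\ref{energy}) is twice the value (\ref{linear}). Our first result
removes this factor.

\stmt{Theorem 1} {\it For every admissible $H$ and all
$X,Y\in\mathbb C^M$,}
\begin{equation}\label{main}
\av{\cS(X,e^{i\theta}Y)}\le\frac{\|X\|^2+\|Y\|^2}{L}\,.
\end{equation}

{\it Proof.} Rescale $z$ so that $L=1$. By Eq.~(\ref{energy}), nearly
minimizing paths stay in a ball whose radius depends only on $\|X\|$ and
$\|Y\|$. Multiplying $H$ by a cutoff function of $\|\psi\|^2$, we can
therefore make $F$ bounded and globally Lipschitz without changing the
actions in Eq.~(\ref{main}). Adding a linear function of $z$ to a path
then shows that $\cS$ is continuous.

We treat $\theta$ as an extra coordinate. Let $\cE_K$, $K\ge1$, be the
space of loops $\psi(\theta)=\sum_{|n|\le K}\hat\psi_ne^{in\theta}$ with
$\hat\psi_n\in\mathbb C^M$. Let $\Pi$ be the orthogonal projection onto
$\cE_K$ for the norm $\|\psi\|_\circ^2=\av{\|\psi\|^2}$. For real $h$ put
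\[
D=-i\partial_\theta\,,\quad \xi=(D-h)\psi\,,\quad A=\av{\psi\cdot\xi}\,.
\]
Thus $A=\sum_n(n-h)\|\hat\psi_n\|^2$. The Hamiltonian structure enters
through the identity
\begin{equation}\label{key}
\av{\xi\cdot\Pi F(\psi)}=\av{D\psi\cdot F(\psi)}
=-\av{\partial_\theta H(\psi)}=0\,.
\end{equation}
Hence, if $h=h(z)$ and $\partial_z\psi=\Pi(F+\eta)$ in $\cE_K$, then
\begin{equation}\label{balance}
A'=2\av{\xi\cdot\eta}-h'\|\psi\|_\circ^2\,.
\end{equation}

Now take $h=z$ and $p=z(1-z)$, and consider
\begin{equation}\label{floer}
\partial_z\psi=\Pi F(\psi)+\eta\,,\qquad \eta=\frac{(D-z)\psi}{p}\,,
\end{equation}
with $\psi(0)=X$ and $\psi(1)=e^{i\theta}Y$. At $F=0$ the $n$th harmonic
is proportional to $g_n=z^n(1-z)^{1-n}$, and
$\lambda=(1-z)X+ze^{i\theta}Y$ is a solution. For general $F$ we solve
$\psi=\lambda+{\cal G}\Pi F(\psi)$, where
\[
\widehat{({\cal G}f)}_n(z)=\int_{z_n}^z\frac{g_n(z)}{g_n(s)}\hat f_n(s)\,ds\,,
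\]
with $z_n=0$ for $n\le0$ and $z_n=1$ for $n\ge1$. The ratio
$g_n(z)/g_n(s)$ is at most $(1-z)/(1-s)\le1$ in the first case and at
most $z/s\le1$ in the second. So ${\cal G}$ is compact on
$L^2([0,1];\cE_K)$. The map $\psi\mapsto\Pi F(\psi)$ is continuous on
this space and has bounded range, so Schauder's theorem gives a fixed
point. It solves Eq.~(\ref{floer}) for $0<z<1$, and the same kernel
bounds give $\psi=\lambda+O(p\ln(1/p))$ at fixed $K$. The boundary
conditions therefore hold, and
\begin{equation}\label{ends}
\lim_{z\to0}A/p=-\|X\|^2\,,\qquad\lim_{z\to1}A/p=\|Y\|^2\,.
\end{equation}

Since $(D-z)^2=D(D-1)+p'(D-z)+p$, we have
\[
p^2\|\eta\|_\circ^2=R+p'A+p\|\psi\|_\circ^2\,,
\]
where $R=\sum_nn(n-1)\|\hat\psi_n\|^2$. This sum is nonnegative because
$n$ is an integer. Equation (\ref{balance}) reads
$A'=2p\|\eta\|_\circ^2-\|\psi\|_\circ^2$. Together these give
$(A/p)'=\|\eta\|_\circ^2+R/p^2$. By Eq.~(\ref{ends}),
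\begin{equation}\label{sumrule}
\int_0^1\|\eta\|_\circ^2\,dz=\|X\|^2+\|Y\|^2-\int_0^1\frac{R}{p^2}\,dz\,.
\end{equation}

For each $\theta$ the path $\psi(\cdot,\theta)$ joins $X$ to
$e^{i\theta}Y$, and its noise is $\eta-(1-\Pi)F(\psi)$. If $C$ is the
Lipschitz constant of $F$, then
\[
\|(1-\Pi)F(\psi)\|_\circ\le\frac CK\|D\psi\|_\circ
\le\frac CK\left(\|\eta\|_\circ+\|\psi\|_\circ\right).
\]
Also $\|\psi\|_\circ\le\|X\|+\int_0^1\|\eta\|_\circ dz$ by energy
conservation. With Eq.~(\ref{sumrule}) this yields
$\av{S[\psi(\cdot,\theta)]}\le\|X\|^2+\|Y\|^2+O(1/K)$. It remains to let
$K\to\infty$. \done

The proof does not require the classical trajectory to be known or
unique. Equation (\ref{floer}) is a truncated Cauchy--Riemann equation
with a Hamiltonian term. The use of such equations goes back to Gromov
and Floer \cite{Gromov,Floer}, and Sukhov and Tumanov \cite{ST} used
Schauder's theorem to construct pseudoholomorphic discs.

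For error probabilities we need to control how the noise is distributed
along the fibre. This can be done for at least one output phase.

\stmt{Theorem 2} {\it For every admissible $H$ and all
$X,Y\in\mathbb C^M$ there are a phase $\theta$ and a path from $X$ to
$e^{i\theta}Y$ whose noise satisfies, for almost all $z$,}
\begin{equation}\label{uniform}
\|\eta(z)\|^2\le\frac{\|X\|^2+\|Y\|^2}{L^2}\,.
\end{equation}

The proof reduces this to a statement about navigation (Lemma 2). On the
complex projective space of normalized signals modulo phase, a traveller
of speed at most one can go from any point to any other in time $\pi/2$,
the diameter of the space, under an arbitrary Hamiltonian wind. For
linear equations the wind acts by isometries, and the optimal route is
known \cite{BGM}. A wind concentrated at one instant corresponds to
Gromov's two-ball theorem \cite{Gromov}. Related uses of symplectic
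rigidity are non-squeezing for Hamiltonian wave equations \cite{Kuksin},
the Brunn--Minkowski inequality for a symplectic capacity of convex sets
\cite{AO}, and time bounds for Hamiltonian chords \cite{BEP}.

The right-hand sides of Eqs.~(\ref{main}) and (\ref{uniform}) do not
contain $M$, and both bounds survive the continuum limit. In that limit
$\delta\sum_j$ is replaced by $\int d\omega/2\pi$ over a band of width
$W$.

\stmt{Theorem 3} {\it Theorems 1 and 2 hold for the NLSE with continuous
frequency, any $\gamma$, and all $X,Y$ of finite energy in the band, in
two cases: (i) $W<\infty$; (ii) the band is the whole axis and
$\beta_2\ne0$. In case (ii), paths are Duhamel solutions whose
time-domain field lies in
$C([0,L];L^2)\cap L^6([0,L]\times\mathbb R)$.}
\smallskip

The Hamiltonian assumption is necessary in the following sense.

\stmt{Theorem 4} {\it Let $F$ be a smooth $z$-independent vector field
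on $\mathbb C^M$ with $\psi\cdot F=0$ and
$F(e^{i\theta}\psi)=e^{i\theta}F(\psi)$. Then Eq.~(\ref{main}) holds for
all $X$, $Y$ and $L>0$ if and only if $F=i\nabla H$ with an admissible
$H$.}
\smallskip

For example, the one-way cross-phase modulation
$F=(i|\psi_2|^2\psi_1,0)$ conserves energy and phase volume, which are
the two properties used in Ref.~\cite{KYK}. It is not Hamiltonian,
because $\partial F_1/\partial\bar\psi_2\ne\partial F_2/\partial\bar\psi_1$.
It therefore violates Eq.~(\ref{main}) for some $X$, $Y$ and $L$.

Let us now apply these results to the fibre channel (\ref{nlse}), with
$M$, $\delta$, $\Omega_{min}$, $\beta_2$, $\gamma$ and $L$ fixed. By
Lemma 3 of the Supplementary Materials,
\begin{equation}\label{density}
\ln P[Y|X]\ge\ln\Lambda-\cS(X,Y)/Q-C\,,
\end{equation}
where $C$ is uniform for bounded $X$, $Y$ and $Q$. Theorem 1 then gives
\begin{equation}\label{logP}
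\av{\ln P[e^{i\theta}Y|X]}\ge\av{\ln P^{(0)}[e^{i\theta}Y|X]}-C\,.
\end{equation}
So the geometric mean of the PDF over the output phase is at least its
linear value, up to a factor that stays bounded as $Q\to0$.

Suppose next that one of two equally likely signals $X_1,X_2$, of
energies $E_1,E_2>0$, is sent with a uniformly random carrier phase. The
receiver observes the whole output field but does not know this phase.
The smallest error probability is
\[
P_e=\frac12\int{\cal D}Y\,\min_{k=1,2}\av{P[Y|e^{i\theta}X_k]}\,,
\]
where ${\cal D}Y=\prod_jd\,\mathrm{Re}Y_j\,d\,\mathrm{Im}Y_j$. In a
linear channel the best exponent is attained by orthogonal signals. One
might hope to exceed it in a nonlinear fibre, where parametric gain can
amplify the difference between two signals. This is impossible.

\stmt{Theorem 5} {\it For the channel (\ref{nlse}) and any such pair of
signals,
\begin{equation}\label{exponent}
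\limsup_{Q\to0}\,(-Q\ln P_e)\le\frac{E_1+E_2}{4L}\,.
\end{equation}
If $M\ge2$ and $X_1,X_2$ are pure tones at the band edges $\omega_1$ and
$\omega_M$, then the limit exists and equality holds for every $\gamma$
and $\beta_2$.}
\smallskip

{\it Proof.} Denote the right-hand side by $s$. Apply Theorem 2 to a
fibre of length $2L$ with Hamiltonian $H$ for $z<L$ and $-H$ for $z>L$.
This gives a path from $X_1$ to $e^{i\theta_*}X_2$ with
$\|\eta\|^2\le s/L$. Let $Y_*=\psi(L)$. The second half of the path, read
backwards, is a path of the original fibre from $e^{i\theta_*}X_2$ to
$Y_*$ with the same noise bound. Hence
\[
\cS(X_1,Y_*)\le s\,,\qquad\cS(e^{i\theta_*}X_2,Y_*)\le s\,.
\]
Fix $\epsilon>0$. By continuity, both actions stay below $s+\epsilon$
for $Y$ in a small ball around $Y_*$ and input phases in small arcs.
Equation (\ref{density}) gives $P_e\ge c\Lambda e^{-(s+\epsilon)/Q}$ for
small $Q$, with $c>0$ independent of $Q$. This proves
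Eq.~(\ref{exponent}).

For the tones, put
\[
N_2(\psi)=\delta\sum_j\frac{j-1}{M-1}|\psi_j|^2\,,\quad
N_1(\psi)=\|\psi\|^2-N_2(\psi)\,.
\]
Both forms are nonnegative. Both are conserved without noise, since $H$
is also invariant under $\psi_j\to e^{ij\tau}\psi_j$. Consider the
phase-independent statistic
\[
T=\frac{\sqrt{E_2(N_2+QL)}-\sqrt{E_1(N_1+QL)}}{\sqrt{E_1+E_2}}\,.
\]
By the Cauchy--Schwarz inequality,
$|v\cdot\nabla T|^2\le N_1(v)+N_2(v)=\|v\|^2$. The second derivatives of
$T$ are $O(Q^{-1/2})$, uniformly in $\psi$. By It\^{o}'s formula,
$T(\psi(L))-T(\psi(0))$ is a term $O(\sqrt Q)$ plus a martingale of
quadratic variation at most $QL/2$. The modulus of this martingale
exceeds $d$ with probability at most $2e^{-d^2/QL}$. Since
$T(X_2)-T(X_1)=\sqrt{E_1+E_2}+O(\sqrt Q)$, a threshold at the midpoint
gives $\liminf(-Q\ln P_e)\ge s$. \done

Along any path $|\partial_zT|\le\|\eta\|$. Letting $Q\to0$ in $T$, we
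get $\cS(X_1,e^{i\theta}X_2)\ge(E_1+E_2)/L$ for the two tones and all
$\theta$. So for $M\ge2$ the bounds (\ref{main}) and (\ref{uniform}) are
attained at every $\gamma$ and $\beta_2$.

In conclusion, we have shown that the Kerr nonlinearity, however strong,
cannot raise the phase-averaged minimal action above its linear value.
Within the class of Theorem 4 this property characterizes Hamiltonian
systems. For $M\ge2$ modes the best small-noise exponent for two signals
of unknown phase is exactly $(E_1+E_2)/4L$, as in a linear fibre. The
action bounds extend to the continuum under the conditions of Theorem 3.
The statements about probabilities are proved at fixed $M$ and $\gamma$,
and we do not claim that the constant in Eq.~(\ref{logP}) is uniform in
these parameters.

\onecolumngrid
\section*{Supplementary Materials}

\subsection*{Paths with bounded noise power}

Here we prove Theorem 2. For a smooth loop $\psi(\theta)$ and $0<h<1$,
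put $\xi=(D-h)\psi$ and
\[
\sigma=\sqrt{h(1-h)}\,,\qquad
\Phi_1=\sqrt{\|\psi\|^2\|\xi\|^2-|(\psi|\xi)|^2}\,,\qquad
\Phi_2=|(\psi|\xi)|\,.
\]

\stmt{Lemma 1} {\it Every smooth loop satisfies
$\sigma\|\psi\|_\circ^2\le\av{\Phi_1}+(3/\sigma)\av{\Phi_2}$.}
\smallskip

{\it Proof.} Let $m=\min_\theta\|\psi\|^2$. Since
$\partial_\theta\|\psi\|^2=-2\,\mathrm{Im}\,(\psi|\xi)$, we have
$\|\psi\|_\circ^2\le m+2\pi\av{\Phi_2}$. Also $2\pi\sigma\le2/\sigma$,
because $\sigma\le1/2$. It is therefore enough to prove
\begin{equation}\label{suff}
\sigma m\le\av{\Phi_1}+\av{\Phi_2}/\sigma
\end{equation}
for $m>0$. Put $u=\psi/\|\psi\|$, $a=(u|Du)\in\mathbb R$ and
$\ell=\|Du-au\|$, and let $a_0=\av a$, $\ell_0=\av\ell$. Then
$\Phi_1=\|\psi\|^2\ell$ and $\Phi_2\ge\|\psi\|^2|a-h|$. Hence
$\av{\Phi_1}\ge m\ell_0$ and $\av{\Phi_2}\ge m|a_0-h|$.

We use the known isoholonomic inequality $\ell_0^2\ge a_0(1-a_0)$
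\cite{iso}, and include a short proof. For $\epsilon>0$, reparametrize
the loop by $d\theta'=(\ell+\epsilon)d\theta/(\ell_0+\epsilon)$. This
preserves $a_0$ and makes $\ell\le\ell_0+\epsilon$ everywhere. Then
multiply $u$ by a periodic phase factor that makes $a\equiv a_0$, which
does not change $\ell$. For the resulting $C^1$ loop,
\[
0\le\sum_nn(n-1)\|\hat u_n\|^2=\|Du\|_\circ^2-a_0
\le(\ell_0+\epsilon)^2+a_0^2-a_0\,,
\]
and we let $\epsilon\to0$.

The function $\max\{a(1-a),0\}$ has Lipschitz constant one, so
$\ell_0^2\ge\sigma^2-|a_0-h|$. If $\ell_0<\sigma$, then
$\sigma-\ell_0\le(\sigma^2-\ell_0^2)/\sigma$. In all cases
$\sigma\le\ell_0+|a_0-h|/\sigma$, which gives Eq.~(\ref{suff}). \done

\stmt{Lemma 2} {\it Let $H(\varphi,\psi)$, $0\le\varphi\le\pi/2$, be
admissible away from $\psi=0$, with
$H(\varphi,c\psi)=|c|^2H(\varphi,\psi)$ for all complex $c$. For any unit
vectors $x,y$ there is a path $u(\varphi)$ on the unit sphere with
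$u(0)=x$, $u(\pi/2)=e^{i\theta}y$ for some $\theta$, and
$\|u'-F(u)\|\le1$ almost everywhere.}
\smallskip

{\it Proof.} The function $H$ is $C^1$ in $\psi$, so Eqs.~(\ref{key})
and (\ref{balance}) apply. The field $F$ is globally Lipschitz, and
$F(c\psi)=cF(\psi)$. Fix $0<\epsilon<1/4$ and $\mu>0$. On
$J=[\epsilon,\pi/2-\epsilon]$ take $h=\sin^2\varphi$, so that
$h'=2\sigma$, and let $C_\epsilon=\max_J(3/\sigma)$.

{\it Step 1: an equation for loops.} In $\cE_K$ consider
\begin{equation}\label{feedback}
\psi'=\Pi\left[F(\psi)+w+b\psi\right]+\mu\xi\,,\qquad
w=\frac{\|\psi\|^2\xi-(\psi|\xi)\psi}{\sqrt{\Phi_1^2+K^{-2}}}\,,\qquad
b=\frac{C_\epsilon(\psi|\xi)}{\sqrt{\Phi_2^2+K^{-2}}}\,.
\end{equation}
At each $\theta$ we have $\|w\|\le\|\psi\|$ and $|b|\le C_\epsilon$. The
right-hand side is locally Lipschitz, odd in $\psi$, and of at most
linear growth. Its flow across $J$ is therefore a continuous odd map $U$
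of $\cE_K$. Moreover, $\xi\cdot w\ge\Phi_1-1/K$ and
$\xi\cdot b\psi\ge C_\epsilon(\Phi_2-1/K)$. Equation (\ref{balance}) and
Lemma 1 give
\begin{equation}\label{monotone}
A'\ge2\mu\|\xi\|_\circ^2-2(1+C_\epsilon)/K\,.
\end{equation}

{\it Step 2: boundary conditions.} Let $\cE^+$ and $\cE^-$ be the
subspaces of $\cE_K$ with harmonics $n\ge1$ and $n\le0$, and let $\Pi^+$
project onto $\cE^+$. Suppose that, for some $s\in[0,1]$, a solution obeys
\begin{equation}\label{bc}
\psi(\epsilon)=sx+r_+\,,\qquad
\psi(\pi/2-\epsilon)=se^{i\theta}y+r_-\,,\qquad r_\pm\in\cE^\pm\,.
\end{equation}
From $A=\sum_n(n-h)\|\hat\psi_n\|^2$ we get
$A(\epsilon)\ge\|r_+\|_\circ^2/2-\epsilon^2$ and
$A(\pi/2-\epsilon)\le\epsilon^2-\|r_-\|_\circ^2/2$. Integration of
Eq.~(\ref{monotone}) yields
\begin{equation}\label{apriori}
\|r_+\|_\circ^2+\|r_-\|_\circ^2+4\mu\int_J\|\xi\|_\circ^2\,d\varphi
\le4\epsilon^2+2\pi(1+C_\epsilon)/K\,.
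\end{equation}
Solutions obeying Eq.~(\ref{bc}) correspond to zeros of the map
$\Gamma_s(r_+)=\Pi^+U(sx+r_+)-se^{i\theta}y$ of $\cE^+$ into itself. By
Eq.~(\ref{apriori}) these zeros are bounded uniformly in $s$. The map
$\Gamma_0$ is odd, so by Borsuk's theorem its degree on a large ball is
odd. By homotopy invariance of the degree, $\Gamma_1$ has a zero.

{\it Step 3: the limit $K\to\infty$.} Take these solutions with $s=1$,
keeping $\epsilon$ and $\mu$ fixed. On $J$ the ratio $|n-h|/(1+|n|)$ is
bounded away from zero. So Eq.~(\ref{apriori}) bounds $\psi$ and
$\partial_\theta\psi$ in $L^2(J\times S^1)$, and Eq.~(\ref{feedback})
then bounds $\psi'$. Along a subsequence, $\psi$ converges weakly in
$H^1$ and strongly in $L^2$, its boundary values converge weakly in
$L^2(S^1)$, $w$ converges weakly in $L^2$, and $b$ converges weak-$*$ in
$L^\infty$. The limits satisfy
\begin{equation}\label{limit}
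\psi'=F(\psi)+w+b\psi+\mu\xi\,,\qquad\|w\|\le\|\psi\|\,,\qquad
|b|\le C_\epsilon\,,
\end{equation}
and Eq.~(\ref{apriori}) with right-hand side $4\epsilon^2$. The explicit
formulas for $w$ and $b$ are no longer needed. By Fubini's theorem we can
fix one $\theta$ for which $\psi(\cdot,\theta)$ is an $H^1$ path
satisfying Eq.~(\ref{limit}) and
\[
\|\psi(\epsilon)-x\|\le2\epsilon\,,\qquad
\|\psi(\pi/2-\epsilon)-e^{i\theta}y\|\le2\epsilon\,,\qquad
\int_J\|\mu\xi\|^2d\varphi\le\mu\epsilon^2\,.
\]

{\it Step 4: normalization.} Along this path $\|\psi(\epsilon)\|\ge1/2$
and $\|\psi\|'\ge-(1+C_\epsilon)\|\psi\|-\|\mu\xi\|$. Hence
\[
\|\psi\|\ge\tfrac12e^{-\pi(1+C_\epsilon)/2}-\epsilon\sqrt{\pi\mu/2}\,.
\]
Choose $\mu$, depending only on $\epsilon$, so small that this bound is
positive and $f=\|\mu\xi\|/\|\psi\|$ has $L^2(J)$ norm at most
$\epsilon$. Write $\psi'-F(\psi)=\kappa\psi+\eta^\perp$ with complex
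$\kappa$ and $(\psi|\eta^\perp)=0$. Then
$\|\eta^\perp\|\le(1+f)\|\psi\|$. Put
\[
u(\varphi)=\frac{\psi(\varphi)}{\|\psi(\epsilon)\|}
\exp\Big(-\int_\epsilon^\varphi\kappa\,d\varphi'\Big)\,.
\]
By homogeneity of $F$, the vector $u'-F(u)$ is orthogonal to $u$ and has
norm at most $(1+f)\|u\|$. Thus $\|u\|=1$, and $u$ differs from
$\psi/\|\psi\|$ only by a phase. The ends of $u$ lie within $4\epsilon$
of $x$ and of the circle $\{e^{i\alpha}y\}$, respectively. Extend $u$ to
$[0,\pi/2]$ by the noiseless flow. As $\epsilon\to0$ these paths are
bounded in $H^1$, so a subsequence converges uniformly and weakly in
$H^1$. Since $f\to0$ in $L^2$, the limit has the required properties.
\done

{\it Proof of Theorem 2.} Let $L=1$. If $X=0$ or $Y=0$, the radial path
described after Eq.~(\ref{energy}) suffices. Otherwise define $\rho(z)>0$
and $\varphi(z)\in[0,\pi/2]$ by $\rho\cos\varphi=(1-z)\|X\|$ and
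$\rho\sin\varphi=z\|Y\|$. With a dot for $d/dz$,
\[
\rho^2\dot\varphi=\|X\|\|Y\|>0\,,\qquad
\dot\rho^2+\rho^2\dot\varphi^2=\|X\|^2+\|Y\|^2\,.
\]
Apply Lemma 2 to $x=X/\|X\|$, $y=Y/\|Y\|$ and
\[
\tilde H(\varphi,u)=\frac{\|u\|^2}{\|X\|\|Y\|}\,
H\Big(z,\frac{\rho u}{\|u\|}\Big)\,,\qquad z=z(\varphi)\,.
\]
On the unit sphere $\tilde H$ agrees with
$H(z,\rho u)/(\rho^2\dot\varphi)$, so the two gradients differ there by a
real multiple of $u$. That is,
$\tilde F(u)=F(\rho u)/(\rho\dot\varphi)+i\nu u$ with a bounded real
function $\nu$. Let $u$ be the path from Lemma 2 and
$\zeta=u'-\tilde F(u)$. Then $\|\zeta\|\le1$ and $u\cdot\zeta=0$. Put
$\chi=\int_0^\varphi\nu\,d\varphi'$ along this path and
$\psi=\rho e^{-i\chi}u$. The path $\psi$ joins $X$ to a phase rotation of
$Y$, and
\[
\dot\psi-F(\psi)=e^{-i\chi}(\dot\rho\,u+\rho\dot\varphi\,\zeta)\,.
\]
The squared norm of the right-hand side is at most $\|X\|^2+\|Y\|^2$.
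\done

\subsection*{The continuous spectrum}

{\it Proof of Theorem 3.} In each case we give approximating systems for
which Theorems 1 and 2 are already proved, with end points $X_n\to X$ and
$Y_n\to Y$ in norm. We then check the following closure property. Suppose
that paths $\psi_n$ of these systems join $X_n$ to $e^{i\theta_n}Y_n$,
that $\theta_n\to\theta$, and that their noises converge weakly in $L^2$
to $\eta$. Then $\eta$ is the noise of a path of the limiting system from
$X$ to $e^{i\theta}Y$.

This property suffices. By Eq.~(\ref{energy}) the noises of nearly
minimizing paths are bounded in $L^2$, so the property gives
$\cS(X,e^{i\theta}Y)\le\liminf_n\cS_n(X_n,e^{i\theta}Y_n)$. The same
argument applied to paths of the limiting system shows that
$\cS(X,e^{i\theta}Y)$ is lower semicontinuous in $\theta$, hence
measurable. Fatou's lemma now gives Eq.~(\ref{main}). Condition
(\ref{uniform}) is preserved under weak limits, which gives Theorem 2.

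Let $q(t)$ be the time-domain field corresponding to $\psi$. The
nonlinear term is $i\gamma\Pi_W(|q|^2q)$, where $\Pi_W$ projects onto the
band.

(i) Let $W<\infty$. Take increasing finite-dimensional complex subspaces
that contain $X$ and $Y$ and have dense union, with orthogonal
projections $\Pi_n$. The restriction of $H$ to each subspace is
admissible, and its field is $\Pi_nF$. Band-limited signals obey
$\sup_t|q(t)|\le\sqrt{W/2\pi}\,\|\psi\|$, so $F$ is bounded on bounded
sets. A weakly convergent sequence of such signals converges at every
$t$. Its cubes are bounded in $L^2$ and converge pointwise, hence weakly.
So $F$ maps weakly convergent sequences to weakly convergent ones.

The paths $\psi_n$ have bounded energy, and so are bounded in $H^1$ as
functions of $z$. A subsequence converges weakly in $H^1$, and hence
weakly at every $z$. Since $\Pi_n\to1$ strongly, we can pass to the weak
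limit in $\psi_n(z)=X+\int_0^z(\Pi_nF(\psi_n)+\eta_n)\,dz'$.

(ii) Let $\beta_2\ne0$. Use the systems of case (i) with bands $[-n,n]$,
and let $X_n,Y_n$ be the projections of $X,Y$. We need two standard
estimates for the free evolution $q$ of data $q_0\in L^2(\mathbb R)$
\cite{LP}, the Strichartz estimate and local smoothing:
\[
\|q\|_{L^6(\mathbb R^2)}\le C\|q_0\|\,,\qquad
\|q\|_{L^2([0,L];H^{1/2}(-\tau,\tau))}\le C_\tau\|q_0\|\,.
\]
The energies of the fields $q_n$ are bounded. For an interval
$I\subset[0,L]$ the norm $m_I=\|q_n\|_{L^6(I\times\mathbb R)}$ is finite.
Duhamel's formula and the first estimate give
$m_I\le C'(1+|I|^{1/2}m_I^3)$ with $C'$ independent of $n$. By continuity
in the end point of $I$, we get $m_I\le2C'$ for all intervals shorter
than a fixed length. Thus $q_n$ is bounded in
$L^6([0,L]\times\mathbb R)$, and the nonlinear term is bounded in
$L^2([0,L]\times\mathbb R)$.

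The second estimate and Duhamel's formula now bound $q_n$ in
$L^2([0,L];H^{1/2}_{loc})$, and the equation bounds $\partial_zq_n$ in
$L^2([0,L];H^{-2})$. By the Aubin--Lions lemma a subsequence converges in
$L^2_{loc}$ and almost everywhere to some $q\in L^6$. The nonlinear terms
then converge weakly in $L^2$ to $i\gamma|q|^2q$. Duhamel's formula
passes to the weak limit at every $z$. It shows that $q$ is continuous in
$z$ with values in $L^2$ and has the required end points and noise. \done

\subsection*{Necessity of the Hamiltonian structure}

{\it Proof of Theorem 4.} One direction is Theorem 1. Assume that
Eq.~(\ref{main}) holds for all $X$, $Y$ and $L$. Define
\[
I(X,Y)=\int_0^1(Y-X)\cdot F\big(sX+(1-s)Y\big)\,ds\,,\qquad
I_0(X,Y)=\av{I(X,e^{i\theta}Y)}\,.
\]
After rescaling $z$, $L\cS(X,Y)$ is the infimum of
$\int_0^1\|\dot\psi-LF(\psi)\|^2dz$. By Eq.~(\ref{energy}) we may cut $F$
off outside a ball that does not depend on $L$. Write
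$\psi=(1-z)X+zY+r$, where $r$ vanishes at both ends, and let
$d^2=\int_0^1\|\dot r\|^2dz$. Since $F$ is now bounded and Lipschitz,
\[
\int_0^1\|\dot\psi-LF\|^2dz\ge\|Y-X\|^2-2LI+d^2-CLd
\ge\|Y-X\|^2-2LI-C^2L^2/4\,,
\]
with $C$ independent of $L$ and of the phase of $Y$. Averaging over this
phase and letting $L\to0$, we find $I_0\ge0$. But $I(Y,X)=-I(X,Y)$, and
$I$ is unchanged by a common phase rotation of $X$ and $Y$. So $I_0$ is
antisymmetric, and therefore $I_0\equiv0$.

Use orthonormal complex coordinates, with
$\partial_k=\partial/\partial\psi_k$ and
$\bar\partial_k=\partial/\partial\bar\psi_k$. The integrand of $I$ is
smooth in $(s,Y)$. Since $\psi\cdot F(\psi)=0$, for $s>0$ it equals
$s^{-1}Y\cdot F(sX+(1-s)Y)$. The second-order Taylor term of $I_0$ at
$Y=0$ thus gives
\[
\int_0^1\frac{1-s}{s}f(sX)\,ds=0\,,\qquad
f(\psi)=\mathrm{Re}\sum_{j,k}\bar Y_jY_k\,\partial_kF_j(\psi)\,,
\]
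where the integrand is bounded. Replacing $X$ by $\alpha X$ we get
$\int_0^\alpha(\alpha-s)f(sX)\,ds/s=0$ for all $\alpha>0$. Two
derivatives in $\alpha$ give $f\equiv0$. As $Y$ is arbitrary, the matrix
$\partial_kF_j$ is anti-Hermitian:
\begin{equation}\label{antiherm}
\partial_kF_j=-\bar\partial_j\bar F_k\,.
\end{equation}

Put $\Omega_{jk}=\bar\partial_kF_j-\bar\partial_jF_k$. By
Eq.~(\ref{antiherm}),
$\partial_l\Omega_{jk}=-\bar\partial_k\bar\partial_j\bar F_l
+\bar\partial_j\bar\partial_k\bar F_l=0$. So $\Omega_{jk}$ is a
convergent power series in $\bar\psi$ alone. Phase covariance requires
$\Omega_{jk}(e^{i\theta}\psi)=e^{2i\theta}\Omega_{jk}(\psi)$, which for
such a series forces $\Omega_{jk}=0$. This and Eq.~(\ref{antiherm}) say
that the real form
\[
(-iF)\cdot d\psi=\frac i2\sum_j\left(\bar F_j\,d\psi_j-F_j\,d\bar\psi_j\right)
\]
is closed. It therefore equals $dH$ for a smooth real $H$, that is,
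$F=i\nabla H$. Finally $(i\psi)\cdot\nabla H=-\psi\cdot F=0$, so $H$ is
phase invariant. \done

\subsection*{Lower bound on the conditional probability}

\stmt{Lemma 3} {\it For the channel (\ref{nlse}) with fixed parameters,
Eq.~(\ref{density}) holds with $C$ uniform for bounded $X$, $Y$ and
$Q>0$.}
\smallskip

{\it Proof.} This is the standard change-of-measure argument. In
orthonormal coordinates the channel is
$d\psi=F\,dz+\sqrt Q\,d{\cal W}$, where ${\cal W}$ is a complex Brownian
motion with $\mathbb E|{\cal W}_j(z)|^2=z$. There is no explosion,
because $\|\psi\|^2-MQz$ is a local martingale. The PDF is continuous in
$Y$ by parabolic regularity. By Girsanov's theorem \cite{LS}, for almost
every $Y$,
\[
P[Y|X]=\Lambda\,e^{-\|Y-X\|^2/QL}\;
\mathbb E\exp\Big\{\frac2Q\int_0^LF\cdot d\psi
-\frac1Q\int_0^L\|F\|^2dz\Big\}\,,
\]
where $\psi$ is now the Brownian bridge of intensity $Q$ from $X$ to $Y$.

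Let $\Psi$ be any $H^1$ path from $X$ to $Y$, and let ${\cal B}$ be the
bridge of unit intensity from $0$ to $0$. The Cameron--Martin shift to
$\psi=\Psi+\sqrt Q\,{\cal B}$, followed by Jensen's inequality, gives
\begin{equation}\label{jensen}
\ln\frac{P[Y|X]}{\Lambda}\ge
-\frac1Q\,\mathbb E\int_0^L\|\partial_z\Psi-F(\Psi+\sqrt Q\,{\cal B})\|^2dz
+\frac2{\sqrt Q}\,\mathbb E\int_0^LF(\Psi+\sqrt Q\,{\cal B})\cdot d{\cal B}\,.
\end{equation}
The bridge satisfies $d{\cal B}=d\tilde{\cal W}-{\cal B}\,dz/(L-z)$ with
a Brownian motion $\tilde{\cal W}$. The It\^{o} integral against
$\tilde{\cal W}$ has zero mean. By Gaussian integration by parts,
$\mathbb E[{\cal B}\cdot F]$ is proportional to
$\mathbb E[\mathrm{div}\,F]$, which vanishes for a Hamiltonian field. So
the last term in Eq.~(\ref{jensen}) is zero.

Since $F$ is a polynomial and ${\cal B}$ is symmetric, the first
expectation is a polynomial in $Q$ with constant term $S[\Psi]$. Its
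coefficients are bounded when $\Psi$ is bounded in $H^1$. By
Eq.~(\ref{energy}) this is the case for nearly minimizing paths with
bounded $X$ and $Y$. Thus Eq.~(\ref{density}) holds for almost every $Y$,
and by continuity of $P$ and $\cS$ for every $Y$. \done

\end{document}
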